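# When To Let Go of Your Learner: Optimal Threshold Schedules for Value-Gated Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In value-gated imitation learning, the expert takes over whenever the learner's action would lose more than a threshold $p$ of expert value. AdapMen (Liu et al., 2023) tunes $p$ to balance two error terms, and its teacher grows stricter during training. We determine what this gate can achieve with any learner and any schedule that sets one threshold per episode. In the worst case, lowering the threshold gains nothing: adaptive nonincreasing schedules have the same rate as the best fixed threshold. Raising it gives polynomial gains. Suppose at most $Dp^{-\alpha}$ states have value gap above $p$, and the schedule has no increasing subsequence longer than $k$. Then the minimax sub-optimality after $N$ episodes of length $H$ is of order $H(D/N)^{\theta_k}$, where
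$$\theta_k=\frac{1+\alpha+\dots+\alpha^{k-1}}{1+\alpha+\dots+\alpha^{k}}.$$
For unrestricted schedules and general gap profiles, we find the rate up to a universal constant. The results extend to function classes up to a logarithmic factor. We also show that no schedule removes compounding error, even on tasks where DAgger does.

## 1 Introduction

Imitation Learning (IL) trains a policy from an expert's behavior. Behavior Cloning (BC) sees only the expert's own trajectories, so its errors can compound over the horizon $H$ (Ross and Bagnell, 2010). DAgger (Ross et al., 2011) labels the states that the learner visits, but leaves the learner in control while it makes mistakes.

AdapMen (Liu et al., 2023) lies between the two. Its teacher tolerates an action whose loss in expert $Q$-value is at most $p$, and otherwise executes the expert's action. Liu et al. prove the sub-optimality bound $pH+\delta\epsilon_bH^2$, where $\delta$ is the intervention frequency and $\epsilon_b$ is the error on intervened samples. They choose $p$ to equate the two terms. In their experiments $p$ trends downward, which they interpret as a teacher setting harder material for a better student.

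This raises two questions. Is the two-term trade-off the best that the gate allows? In which direction should the threshold move?

We show that the trade-off is optimal for every teacher who only becomes stricter, and that a teacher who becomes more lenient does polynomially better. Correcting a small mistake can send the learner to new states where it makes large mistakes, and a strict teacher may never let it see the consequences. Correcting a large mistake cannot disturb a trajectory that contains only small ones. Small mistakes should therefore be taught first.

The rates in Tab. 1 depend on two quantities. The *gap profile* $M(p)$ bounds the number of states where an action can lose more than $p$. The *ascent* of a schedule is the length of its longest subsequence in which each term is more than twice the previous one. The lower bounds hold for arbitrary learners. The upper bounds need only a learner that memorizes its corrections.

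| Schedule | General profile $M$ | $M(p)=Dp^{-2}$ |
|---|---|---|
| Fixed or nonincreasing | $H\min\{1,\inf_p(p+M(p)/N)\}$ | $H(D/N)^{1/3}$ |
| Ascent at most 2 | $H\Psi_2$ | $H(D/N)^{3/7}$ |
| Ascent at most 3 | $H\Psi_3$ | $H(D/N)^{7/15}$ |
| Unrestricted | $H\Psi_\infty$ | $H(D/N)^{1/2}$ |

*Table 1: Minimax sub-optimality up to constants. $\Psi_k$ is defined in Sec. 5.*

## 2 Related Work

**Imitation Learning.** With $S$ states per step, Rajaraman et al. (2020) prove a lower bound of order $SH^2/N$ using states too rare to be labelled. We reuse that device. Under $\mu$-recoverability, Rajaraman et al. (2021) obtain $\tilde O(\mu SH/N)$ with DAgger-style feedback and separate this from offline learning. Foster et al. (2024) and Li and Zhang (2024) study the value of interaction for general policy classes. Viano et al. (2026) do so when only the expert's value function is realizable. Their interactive learners can obtain a label without executing it, whatever its value gap, so threshold schedules do not arise.

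**Value-gated intervention.** Thresholds on $Q$-value differences appear in action advising (Torrey and Taylor, 2013), safe reinforcement learning (Wagener et al., 2021) and shared control (Xue et al., 2023). Luo et al. (2024) and Pronovost et al. (2026) use them to model human supervisors. The closest guarantees are those of Liu et al. and Xue et al., which are upper bounds at one threshold. We know of no earlier minimax result for threshold schedules.

**Related techniques.** Our optimal thresholds solve a recursion like those for batched bandit grids (Perchet et al., 2016; Gao et al., 2019). The limited resource differs, since our algorithms may adapt after every episode. Our learner for function classes builds on halving (Littlestone, 1988). Voting over sets of acceptable actions also appears in Joshi et al. (2025).

## 3 Background

A task is a finite MDP with horizon $H$, rewards in $[0,1]$, action set $\mathcal A$, and a deterministic expert $\pi^*$. States include the time step, so they form $H$ layers. Let $J(\pi)$ be the expected return, and define
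$$g(s,a)=Q^{\pi^*}(s,\pi^*(s))-Q^{\pi^*}(s,a).$$
The policy difference lemma (Kakade and Langford, 2002) states that
$$J(\pi^*)-J(\pi)=\mathbb E_\pi\sum_{h=1}^H g(s_h,a_h).\tag{1}$$
The *gap* of a state is $\max_a g(s,a)$. A task is *$\mu$-recoverable* if all gaps are at most $\mu$.

A *profile* is a nonincreasing, right-continuous function $M:[0,1]\to[H,\infty]$. A task has profile $M$ if, for every $p\in[0,1]$, at most $M(p)$ states have gap above $p$. The normalization $M\ge H$ allows one critical state per layer. The profile plays the role of the tail condition of Liu et al., but depends only on the task.

## 4 Teacher-Student Interaction Model

An algorithm trains for at most $N$ episodes. Before each episode it chooses a threshold $p\ge0$, possibly using the whole past. At each state $s$ the student proposes an action $a$.

- If $g(s,a)\le p$, then $a$ is executed.
- Otherwise $\pi^*(s)$ is revealed and executed, and $s$ becomes *labelled*.

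The algorithm then outputs a policy $\hat\pi$, which acts without a teacher. Both the student and $\hat\pi$ may be randomized and history-dependent. For deterministic students, this is the gate of Liu et al. Their analysis averages $g$ over a randomized student's actions, whereas we evaluate the sampled proposal.

For $k\in\{1,2,\dots,\infty\}$, define
$$R_k=\inf_{\text{algorithms with ascent}\le k}\ \ \sup_{\text{tasks with profile }M}\ \mathbb E\,[J(\pi^*)-J(\hat\pi)].$$
Ascent 1 covers every schedule that never exceeds twice an earlier value, including noisy decreasing schedules. Ascent at most $k$ covers every schedule with at most $k$ distinct values or at most $k-1$ increases.

For a deterministic Markov policy $\pi$, let
$$f_\pi(p)=\Pr\nolimits_\pi\big(\max_h g(s_h,a_h)>p\big).$$
The gated and ungated trajectories agree until the first intervention. Hence $f_\pi(p)$ is also the probability that a teacher with threshold $p$ intervenes at least once.

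**Lemma 4.1.** $J(\pi^*)-J(\pi)\le H\int_0^1 f_\pi(p)\,dp$.

*Proof.* Suppose some step has $g>1$, and let $\sigma$ be the first. The earlier terms of (1) sum to at most $\sigma-1$. The remaining terms have conditional expectation $V^{\pi^*}(s_\sigma)-V^\pi(s_\sigma)\le H-\sigma+1$. If there is no such step, the sum is at most $H(\max_h g)_+$. Thus (1) is at most $H\,\mathbb E_\pi\min\{1,(\max_h g)_+\}$, which equals the stated bound. ∎

For any single $p$, the integral is at most $p+f_\pi(p)\le p+\delta H$. This recovers the form $pH+\delta H^2$. To improve on it, we must control $f_\pi$ at several thresholds for the same policy.

**Lemma 4.2.** If $\tilde\pi$ differs from $\pi$ only at states with $g(s,\pi(s))>p$, then $f_{\tilde\pi}(p')\le f_\pi(p')$ for all $p'\le p$.

*Proof.* A trajectory of $\pi$ with $g\le p'$ at every step avoids the changed states. It therefore has the same probability under $\tilde\pi$. ∎

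Teaching at one threshold thus preserves what was learned at lower thresholds. The next section shows that no learner can achieve the same effect in the opposite order.

## 5 Analysis

A *ladder* with $\ell\ge0$ rungs is a sequence $0\le p_1<\dots<p_{\ell+1}=1$. Put
$$T_0=p_1,\qquad T_j=\frac{p_{j+1}M(p_j)}{N}\quad(1\le j\le\ell).$$
Its *cost* is $T_0+\big(\sum_{j=1}^{\ell}\sqrt{T_j}\big)^2$. Over ladders with at most $k$ rungs, let $\Psi_k$ be the infimum of the cost and $\Phi_k$ the infimum of $\max_{j\ge0}T_j$. For finite $k$, we have $\Phi_k\le\Psi_k\le(k^2+1)\Phi_k$.

Our main result is the following. All remaining proofs are in Appendix A.

**Theorem 5.1.** Let $H\ge16$ and $1\le N\le2^{H/2}$. For every profile $M$ and every $k\in\{1,2,\dots,\infty\}$,
$$10^{-4}\,H\max\{\Phi_k,\Psi_\infty\}\ \le\ R_k\ \le\ H\Psi_k .$$
In particular, $R_\infty=\Theta(H\Psi_\infty)$, and $R_k=\Theta(H\Psi_k)$ for each fixed $k$. The upper bound uses a nondecreasing schedule with at most $k$ values. The lower bound uses 1-recoverable tasks with an optimal expert and $O(HN^2)$ actions.

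**Remark 1.** For $k=1$ the rate is $H\min\{1,\inf_p(p+M(p)/N)\}$. Balancing two terms is therefore optimal for fixed thresholds, and adaptively lowering the threshold gains at most a constant factor. An optimal ladder run in reverse order is subject to this same lower bound.

**Remark 2.** The lower bound holds even if the algorithm observes rewards and the gaps of its proposals. Many actions are needed only to stop an arbitrary learner from guessing. The student in the derivation of Liu et al. changes only at corrected states. For such a student, with a worst-case initial policy, two actions suffice, even if the teacher knows the entire task.

**Remark 3.** Leniency does not spoil expected performance during training. In every episode of Alg. 1 below, the gated policy obeys the same sub-optimality bound as the final student.

**Corollary 5.2.** Under the conditions of Theorem 5.1, let $M(p)=Dp^{-\alpha}$ with $\alpha>0$, $D\ge H$ and $n=N/D\ge2$. Put $\theta_k=\sum_{i=0}^{k-1}\alpha^i\big/\sum_{i=0}^{k}\alpha^i$ and $\theta_\infty=\min\{1,1/\alpha\}$.

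1. If $\alpha\ne1$, then $R_k=\Theta(Hn^{-\theta_k})$ for all $k\le\infty$, with constants depending only on $\alpha$.
2. If $\alpha=1$, then $R_k=\Theta(Hn^{-k/(k+1)})$ for fixed $k$, and $R_\infty=\Theta(H\log^2(n)/n)$.

For $\alpha\neq1$, the difference $\theta_\infty-\theta_k$ is of order $e^{-k|\ln\alpha|}$. An ascent of $\ln\ln n/|\ln\alpha|\pm O(1)$ is therefore necessary and sufficient for the unrestricted rate.

Even unrestricted schedules cannot remove compounding error.

**Theorem 5.3.** Let $S\ge4$, $H\ge16$ and $0<\mu\le1$. For every algorithm, there is a $\mu$-recoverable task with at most $S$ states per layer on which
$$\mathbb E[J(\pi^*)-J(\hat\pi)]=\Omega\big(\mu\min\{H,\ SH^2/N\}\big).$$

DAgger-style feedback achieves $\tilde O(\mu SH/N)$ on these tasks.

The example also shows that the bound $\tilde O(pH+\delta SH^2/N)$ in Theorem 5.3 of Liu et al. cannot hold as stated. Take $\mu=1$ and $p=0$. Under either version of the gate, the executed policy is then the expert, and the example has $\delta\le S/(8N)$. Their bound would decay as $N^{-2}$, while the error is of order at least $SH^2/N$ for $N\ge SH$. This does not contradict their Corollary 5.2, which assumes that the scale of the gaps shrinks with the student's error.

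## 6 Practical Implementation

### 6.1 The choice of thresholds

The following procedure has expected sub-optimality at most $H$ times the cost of its ladder.

**Algorithm 1: Teaching with a rising threshold**

*Require:* a ladder $p_1<\dots<p_{\ell+1}=1$ of finite cost and any deterministic policy $\pi$.

1. For $j=1,\dots,\ell$, run $N_j=\big\lfloor N\sqrt{T_j}\big/\sum_{i\ge1}\sqrt{T_i}\big\rfloor$ episodes at threshold $p_j$.
2. After each episode, set $\pi(s)\leftarrow\pi^*(s)$ at every labelled state.
3. Return the last policy.

### 6.2 Function approximation

When the student can generalize, metric entropy replaces the count of states.

**Theorem 6.1.** Let $M:[0,1]\to[1,\infty]$ be nonincreasing. Suppose $g$ belongs to a known class $\mathcal G$ that has, for each $p$, a sup-norm cover of radius $p/4$ and size at most $2^{M(p)}$. For every ladder with at most $k$ rungs, a nondecreasing schedule with at most $k$ values achieves expected sub-optimality at most $20H$ times its cost.

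Conversely, under the conditions of Theorem 5.1, its lower bound divided by 4 holds on a class with such covers of size at most $2^{O(M(p)\log(HN))}$.

Up to a logarithmic factor, Corollary 5.2 therefore also gives the worst-case rates over classes with entropy $Dp^{-\alpha}$.

## 7 Conclusion

The worst-case performance of a value-gated teacher is governed by the ascent of its schedule. A teacher who only becomes stricter cannot beat the two-term trade-off behind AdapMen. A teacher who starts strict and then relaxes attains the optimal rate for this gate.

These are minimax statements, and we have not run experiments. They do not cover thresholds that change within an episode, gates that average over a randomized student's actions, or arbitrary learners with few actions. For general profiles and growing finite $k$, a factor $O(k^2)$ remains between our bounds.

## A Proofs of Section 5 and Section 6

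### A.1 Upper bound in Theorem 5.1

Consider phase $j$ of Alg. 1, extended by one imaginary episode. Every episode with an intervention labels a new state of gap above $p_j$. Hence the values $\mathbb E f_\pi(p_j)$ of the $N_j+1$ successive policies sum to at most $M(p_j)$.

By Lemma 4.2, $f_\pi(p_j)$ never increases in this phase or a later one. Therefore $\mathbb E f_{\hat\pi}(p_j)\le M(p_j)/(N_j+1)$. Since $f_{\hat\pi}$ is nonincreasing, Lemma 4.1 gives
$$\frac{\mathbb E[J(\pi^*)-J(\hat\pi)]}{H}\le p_1+\sum_{j=1}^\ell\frac{p_{j+1}M(p_j)}{N_j+1}\le T_0+\Big(\sum_{j=1}^\ell\sqrt{T_j}\Big)^2 .$$

For Remark 3, the gated policy in phase $j$ has $f(p_j)=0$. By Lemma 4.2 it also satisfies the above bounds at every $p_i$ with $i<j$. ∎

### A.2 Common ingredients of the lower bounds

Let $B=\lfloor H/4\rfloor\ge H/5$. Our tasks use three components.

- A *quiz state* of gap $b\in(0,1]$ has one secret action, which is the expert's and pays 1. Every other action is *wrong* and pays $1-b$. All wrong actions have the same transition law.
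- A *neutral state* pays 1, and its transition ignores the action. To *exit* is to follow neutral states until the episode ends.
- A *trap* of gap $b$ is a path of $B$ quiz states of gap $b$, traversed whatever the actions and followed by an exit.

The expert earns 1 per step from every state. It is therefore optimal, and the gaps are as named. The secrets are independent and uniform on $\mathcal A$.

Append one test episode of $\hat\pi$, and call $H$ minus its return the *loss*. In the *blind game*, both the gate and the environment treat every proposal at an unlabelled quiz state as wrong.

**Lemma A.1.** The expected losses in the real and blind games differ by at most $H^2(N+1)/|\mathcal A|$.

*Proof.* In the blind game, the secret of an unlabelled state is uniform given the transcript. Each proposal there equals the secret with probability $1/|\mathcal A|$. The games coincide until this first happens. There are at most $H(N+1)$ steps, and the loss lies in $[0,H]$. ∎

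We may assume that the ascent constraint also holds in the blind game, by freezing the threshold after any transcript that is impossible in the real game.

We will prove blind-game lower bounds of $H\Psi_\infty/1200$ and $H\Phi_k/9600$. Every ladder has $T_\ell\ge1/N$, so $\Psi_\infty,\Phi_k\ge1/N$. Taking $|\mathcal A|=CHN^2$ for a large constant $C$, and then fixing the secrets, proves Theorem 5.1.

A student that starts wrong at every quiz state and changes only at labelled states plays the blind game exactly. The arguments below use no secrecy, which justifies Remark 2. They rely on the following fact.

> **(★)** At threshold $p$, a quiz state of gap $b$ can be labelled only if $b>p$. A wrong action can be executed there only if $b\le p$.

In particular, a trap of gap $b$ is never labelled if it can be entered only through a wrong action of gap $b$.

### A.3 Lower bound for unrestricted schedules

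For $i\ge0$, put $m_i=4^iH$ and $\gamma_i=\sup\{p\in[0,1]:M(p)\ge m_i\}$, with $\sup\emptyset=0$. Then $1=\gamma_0\ge\gamma_1\ge\cdots$, and $M(p)\ge m_i$ for $p<\gamma_i$. If $\gamma_i<1$, right-continuity gives $M(\gamma_i)\le m_i$.

**Lemma A.2.** Let $K\le H/2$ and $\gamma_K>0$. Let $q_0,\dots,q_K\ge0$ have sum at most 1. There is a task with profile $M$ on which every algorithm has expected blind loss at least
$$B\Big(\sum_i q_i\gamma_i-10N\max_i\frac{q_i^2\gamma_i}{m_i}\Big).$$

*Proof.* For $0\le i\le u\le K$, create a group $G_{i,u}$ of $B2^{i+u}$ quiz states of gap $\gamma_u$. An episode takes branch $i$ with probability $q_i$, and exits with the remaining probability.

Branch $i$ visits uniformly random states of $G_{i,K},G_{i,K-1},\dots,G_{i,i}$, in that order. A secret action exits, and a wrong action advances. A wrong action in $G_{i,i}$ enters a trap of gap $\gamma_i$. This uses at most $K+1+B\le H$ layers.

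*Profile.* Level $u$ consists of the groups $G_{i,u}$ and the trap of branch $u$. It has at most $2B4^u\le m_u/2$ states. Given $p<1$, let $u\le K$ be the largest index with $\gamma_u>p$. The states of gap above $p$ form levels $0,\dots,u$, so there are at most $m_u\le M(p)$ of them. No gap exceeds 1.

*Training.* By (★), traps are never labelled, and an episode at threshold $p$ can label only the level $u$ just defined. Let $X_i$ be the sum of the labelled fractions of the groups in branch $i$. The threshold is chosen before the branch is drawn. One episode therefore increases $\sum_iq_i\gamma_iX_i$ in expectation by at most
$$\sum_{i\le u}\frac{q_i^2\gamma_i}{B2^{i+u}}\le5\sum_{i\le u}2^{i-u}\frac{q_i^2\gamma_i}{m_i}\le10\max_i\frac{q_i^2\gamma_i}{m_i}.$$

*Test.* On branch $i$, the test episode reaches the trap with probability at least $1-X_i$, and then loses at least $B\gamma_i$. Summing over branches proves the lemma. ∎

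Put $W_i=\sum_{u\le i}\sqrt{\gamma_um_u}$. Let $L$ be the largest index with $\gamma_L>0$ and $W_L\sqrt{m_L/\gamma_L}\le N$. Any such index has $m_L\le N$, so $L\le H/4$. If there is none, set $L=-1$ and $W_{-1}=0$. Write $W=W_L$, $\gamma=\gamma_{L+1}$ and $m=m_{L+1}$.

The distinct values among $\gamma_{L+1},\dots,\gamma_0$ form a ladder. A step $\gamma_{i+1}<\gamma_i$ has $T\le4\gamma_im_i/N$. Hence
$$\Psi_\infty\le\gamma+4W^2/N.\tag{2}$$

If $L\ge0$, apply Lemma A.2 with $K=L$ and $q_i=\frac{W}{20N}\sqrt{m_i/\gamma_i}$. These masses at least double with $i$, so their sum is at most $2q_L\le1/10$. The loss is at least $BW^2/(40N)$.

We can also force loss $B\gamma/80$. This is trivial if $\gamma=0$. Otherwise there are two cases.

- If $m>N/2$, apply Lemma A.2 with $K=L+1$, $q_K=1/40$ and all other masses zero.
- If $m\le N/2$, maximality of $L$ gives $W\sqrt{m/\gamma}+m>N$. Thus $\gamma<2W^2/N$, and the preceding task suffices.

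By (2), the larger of the two losses is at least $B\Psi_\infty/240\ge H\Psi_\infty/1200$. ∎

### A.4 Lower bound for ascent at most $k$

Since $\Phi_\infty\le\Psi_\infty$, we may assume that $k$ is finite. Let $\epsilon=\Phi_k/2\le1/2$. If $\Psi_\infty\ge\epsilon/4$, Sec. A.3 already gives loss $H\Phi_k/9600$. Assume therefore that $\Psi_\infty<\epsilon/4$.

*Scales.* Fix $b\in[\epsilon,1]$. Every ladder has either $p_1\ge b$ or $p_j<b\le p_{j+1}$ for some $j$. Thus $\Psi_\infty\ge\min\{b,bM(b)/N\}$, which forces
$$bM(b)/N<\epsilon/4.\tag{3}$$

Set $b_0=0$, $b_1=\epsilon$, and $b_{j+1}=\epsilon N/M(b_j)$ for $1\le j\le k$. By induction, $4b_j<b_{j+1}<1$. The first inequality is (3). If the second failed, the ladder $b_1,\dots,b_j,1$ would give $\Phi_k\le\epsilon$.

Write $M_j=M(b_j)=\epsilon N/b_{j+1}$ for $1\le j\le k$. Then $M_1<N/4$, $M_{j+1}<M_j/4$ and $M_k\ge H$. In particular $4^kH<N$, so $2k+1+B\le H$.

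Put $n_j=\lfloor M_j/4\rfloor\ge M_j/5$, $q_0=1$ and $q_j=n_j/(2N)$. The $q_j$ are nonincreasing, and
$$q_{j-1}b_j\ge\epsilon/10\qquad(1\le j\le k+1).\tag{4}$$

*Task.* There are $k+1$ stages. Stage $j$ has a quiz state $d_j$, called its *door*, and a trap, both of gap $b_j/2$. For $j\le k$, it also has a group $G_j$ of $n_j$ quiz states of gap $b_j$. Episodes start at $d_1$.

- A wrong action at $d_j$ enters the trap of stage $j$.
- For $j\le k$, the secret action at $d_j$ leads to a uniform state of $G_j$ with probability $q_j/q_{j-1}$, and otherwise exits. At $d_{k+1}$ it exits.
- In $G_j$, a secret action exits and a wrong action leads to $d_{j+1}$.

*Profile.* Suppose $b_{j-1}\le p<b_j$ with $j\le k$. Only stages $j,\dots,k+1$ contain gaps above $p$. Their number of quiz states is at most
$$(k-j+2)(B+1)+\frac{M_j}{3}\le 2\cdot4^{k-j}\cdot\frac{5H}{16}+\frac{M_j}{3}\le M_j\le M(p).$$
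For $p\ge b_k$, at most $B+1\le H$ states have gap above $p$.

*The last door is never labelled.* Suppose $d_{j+1}$ is labelled in an episode with threshold $p$. That episode executed a wrong action in $G_j$, so $p\ge b_j$. It therefore passed $d_j$ without an intervention. In the blind game, this requires that $d_j$ was labelled in an earlier episode. By (★), that earlier threshold was below $b_j/2\le p/2$.

Iterating, a label at $d_{k+1}$ would require ascent at least $k+1$. So $d_{k+1}$ stays unlabelled. By (★), so do all traps.

*Few group states are labelled.* An episode can label a state of $G_j$ only if its threshold lies in $[b_{j-1},b_j)$. This determines $j$, and the episode reaches $G_j$ with probability at most $q_j$. The sum of the labelled fractions of all groups thus grows in expectation by at most $q_j/n_j=1/(2N)$ per episode. After training, its expectation is at most $1/2$.

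*Test.* Draw in advance one uniform state from each $G_j$, the continuation coin at each door, and the policy's randomness. With probability at least $1/2$, all the drawn states are unlabelled. Condition on such states, on the training history, and on the policy's randomness.

Consider the run in which every coin says to continue. It makes a wrong move at some first door $d_I$, because $d_{k+1}$ is unlabelled. The index $I$ does not depend on the actual coins. With probability $q_{I-1}$, the first $I-1$ coins say to continue, and the actual run enters the trap of stage $I$.

By (4), the conditional expected loss is at least $Bq_{I-1}b_I/2\ge B\epsilon/20$. The overall expected loss is at least $B\epsilon/40\ge H\Phi_k/400$. This completes the proof of Theorem 5.1. ∎

### A.5 Proof of Corollary 5.2

For $\ell\ge0$, put $w_j=\alpha^{\ell-j}/\sum_{i=0}^\ell\alpha^i$ for $0\le j\le\ell$, and let $\theta_0=0$. For any positive sequence $p_1,\dots,p_{\ell+1}$, with $T_0=p_1$ and $T_j=p_{j+1}p_j^{-\alpha}/n$, telescoping gives
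$$\prod_{j=0}^\ell T_j^{w_j}=p_{\ell+1}^{w_\ell}\,n^{-\theta_\ell}.\tag{5}$$
Ladders with $p_1=0$ have $T_1=\infty$ and can be ignored. Since $\theta_\ell$ increases with $\ell$, (5) gives $\Phi_k\ge n^{-\theta_k}$.

For the upper bound, take $\ell=k$ finite. Let $E=-\sum_jw_j\ln w_j$ and $\eta=e^{2E}n^{-\theta_k}$. Define the $p_j$ successively by $T_j=\eta w_j^2$. Then (5) gives $p_{k+1}=1$.

To obtain a ladder, keep the strict running maxima of this sequence up to the first that is at least 1, and lower that term to 1. If $p_i<p_j$ are consecutive kept terms, then $p_{j-1}\le p_i$. Hence $p_jM(p_i)/N\le T_{j-1}$, and the cost does not increase. It follows that
$$\Psi_k\le\Big(\sum_{j=0}^k\sqrt{T_j}\Big)^2=e^{2E}n^{-\theta_k}.$$
For $\alpha\ne1$ the weights are geometric, so $E$ is bounded independently of $k$. This proves part 1, with $k=\infty$ following by a limit.

For $\alpha=1$ we have $e^{2E}=(k+1)^2$, which proves the claim for fixed $k$. Taking $k=\lceil\ln n\rceil$ gives $\Psi_\infty=O(\ln^2(n)/n)$. Conversely, by (5) and the AM–GM inequality, every ladder has cost at least
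$$\frac12\Big(\sum_{j=0}^\ell\sqrt{T_j}\Big)^2\ge\frac{(\ell+1)^2n^{1/(\ell+1)}}{2n}\ge\frac{\ln^2n}{4n}.$$
The last step uses $e^x\ge x^2/2$. ∎

### A.6 Proof of Theorem 5.3

Place $S-3$ quiz states of gap $\mu$ in each of the first $B$ layers. Let $m=(S-3)B$ and $q=\min\{1,m/(2N)\}$. Choose the initial distribution and the transitions of a neutral path so that each of these quiz states is reached with probability $q/m$. With the remaining probability, the episode exits.

A secret action exits. A wrong action follows a neutral waiting path to a trap of gap $\mu$ in layers $B+1,\dots,2B$. Each layer has at most $S$ states.

Each of the $m$ quiz states is unvisited during training with probability at least $1-Nq/m\ge1/2$. The trap is never labelled, by (★). The expected blind loss is therefore at least $\mu Bq/2$. The loss is at most $\mu H$, so the error in Lemma A.1 also scales by $\mu$, and the theorem follows.

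At $p=0$, an episode contains at most one intervention, and contains one with probability at most $q$. Hence $\delta\le q/H\le S/(8N)$, as used in Sec. 5. ∎

### A.7 Proof of Theorem 6.1

Assume that the ladder has finite cost. Round its positive terms up to powers of two and delete repeats. This at most doubles the cost and ensures $p_j\le p_{j+1}/2$. For the new ladder, put
$$N_j=\Big\lfloor\frac{N\sqrt{T_j}}{2\sum_{i\ge1}\sqrt{T_i}}\Big\rfloor,\qquad y_j=\frac{M(p_j)}{N_j+1}.$$

Each member $\hat g$ of the $p_j/4$-cover defines a candidate set $C=\{(s,a):\hat g(s,a)\le3p_j/4\}$. Some candidate $C^*$ satisfies
$$\{g\le p_j/2\}\subseteq C^*\subseteq\{g\le p_j\}.$$
Start from any deterministic $\pi_0$. Phase $j$ builds $\pi_j$ in two steps.

*Screening (omitted for $j=1$).* Run $\pi_{j-1}$ for $N_j$ episodes at threshold $p_{j-1}$. After each episode without an intervention, delete every candidate that misses one of its state-action pairs. The set $C^*$ survives, because $p_{j-1}\le p_j/2$.

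Let $e(C)$ be the probability that one screening episode deletes $C$, and let $e_j$ be its maximum over the survivors. A union bound gives $\Pr(e_j>x)\le2^{M(p_j)}e^{-N_jx}$. Integrating, and using $e_j\le1\le M(p_j)$, gives $\mathbb Ee_j\le4y_j$.

*Voting.* Run $N_j$ episodes at threshold $p_j$. At state $s$, propose $\pi_{j-1}(s)$ if at least half of the remaining candidates contain that pair. Otherwise propose an action contained in the most candidates, with a fixed rule for ties.

After an episode with an intervention, let $(s,a)$ be its first rejected proposal. Keep only the candidates that contain $(s,\pi^*(s))$ and omit $(s,a)$. The set $C^*$ survives.

At most half of the candidates survive this step. If at least half contained $(s,a)$, this is immediate. Otherwise $a$ had the most votes, so the survivors number no more than the candidates containing $(s,a)$, and those are all deleted.

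Thus at most $M(p_j)$ voting episodes have an intervention, even with one imaginary extra episode. Let $\pi_j$ be uniform among the $N_j+1$ successive voting policies. Then $\mathbb Ef_{\pi_j}(p_j)\le y_j$.

*Earlier thresholds.* The policy $\pi_j$ departs from $\pi_{j-1}$ only where more than half of its candidates omit the old action. All these candidates survived screening. By Markov's inequality, the trajectories of $\pi_{j-1}$ that have $g\le p_{j-1}$ throughout and contain such a state have probability at most $2e_j$. Hence
$$f_{\pi_j}(p)\le f_{\pi_{j-1}}(p)+2e_j\qquad\text{for all }p\le p_{j-1}.$$
It follows that $\mathbb Ef_{\pi_\ell}(p_i)\le y_i+8\sum_{j>i}y_j$. Therefore
$$\mathbb E\int_0^1f_{\pi_\ell}(p)\,dp\le p_1+\sum_{j=1}^\ell(p_{j+1}+8p_j)\,y_j\le T_0+10\Big(\sum_{j=1}^\ell\sqrt{T_j}\Big)^2.$$
Lemma 4.1 and the initial rounding give the factor 20. The schedule is nondecreasing, has at most $k$ values, and uses at most $N$ episodes.

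*Converse.* Divide all gaps in the tasks of Theorem 5.1 by 4, and let $\mathcal G$ range over all choices of secrets. Rescaling the thresholds preserves ascent, so the lower bound is divided by 4. At most $M(p)$ states now have gap above $p/4$. Specifying their secrets, and using zero elsewhere, gives a cover of radius $p/4$ and size at most $|\mathcal A|^{M(p)}$. Since $|\mathcal A|=O(HN^2)$, this is the required size. ∎
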